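# The Power and Limits of Direct Optimization of Evaluation Measures in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that directly optimize an Information Retrieval (IR) measure often minimize a convex upper bound on the measure's loss. We ask whether any efficient method can guarantee more, and show that for linear ranking models it cannot. Fix any measure and any benchmark loss, convex or not, that vanishes on confident correct rankings. We determine the exact ratio with which a polynomial-time algorithm can compete with the benchmark. The ratio is attained by a *type two bound* of the form studied by Xu et al., with suitable margin terms, and every smaller ratio is NP-hard. We then study ratios that grow with the number $d$ of features. For lists of length $n$, we approximate the optimal loss within $O(d+\log n)$ for Mean Average Precision (MAP) and $O((d+\log n)\log n)$ for Normalized Discounted Cumulative Gain (NDCG), with no assumption on the data. Under the Dense versus Random conjecture, the ratio $d^{1-\varepsilon}$ is impossible. Finally, we characterize the measures that admit any finite ratio. Reciprocal rank, Precision@$k$ and NDCG@$k$ admit none unless P = NP.

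*Key words:* Learning to rank, Evaluation measures, Surrogate losses, Hardness of approximation

## 1. Introduction

In learning to rank, a model is fitted to queries whose documents carry relevance labels, and is then judged by a measure such as MAP or NDCG. The natural training objective is the total shortfall in that measure, which Xu et al. [27] call the *basic loss*. It is a piecewise constant function of the model parameters.

Xu et al. organize the upper bounds on this loss into two types. A type one bound is a function of the measure itself. A type two bound compares the scores of perfect and imperfect permutations. Other methods smooth the measure or search its landscape directly, in the hope of doing better than a convex bound can.

Xu et al. ask for a general theory of these methods and for a comparison among them. We pose three questions about *all* efficient methods. (1) Can any of them have a guarantee that no type two bound provides? (2) How closely can the basic loss itself be minimized? (3) How does the answer depend on the measure?

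We answer these questions for linear models.

(1) Type two bounds are optimal. A guarantee of the form "basic loss at most $\alpha$ times the smallest $\psi$-loss" is attainable in polynomial time exactly when $\alpha\psi$ dominates a type two bound. This holds for every measure and every fixed list length, assuming P ≠ NP and one mild condition on $\psi$. Moreover, the guarantee of an explicit type two bound can be attained at any list length without evaluating the bound.

(2) A sampling algorithm approximates the basic loss of MAP and NDCG within a factor nearly linear in $d$. The exponent of $d$ is optimal under a standard conjecture.

(3) At fixed list length, a finite ratio is possible exactly when the perfect permutations of each list are the linear extensions of a partial order, unless NP = RP.

Section 2 reviews related work and Section 3 fixes notation. Section 4 presents the optimality theorem, Section 5 the algorithms, and Section 6 the limits for particular measures. Sections 7 and 8 discuss the results and conclude. Proofs are in the appendices.

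## 2. Related Work

Three lines of work are relevant.

First, there are algorithms for direct optimization. SVM$^{map}$ [28], the method of Le and Smola [19], and PermuRank [27] use convex bounds defined on permutations. Evaluating such a bound requires loss-augmented inference, for which fast methods exist for particular measures [20]. Pairwise losses also bound the measures [10, 26]. SoftRank [25] smooths the measure, and Rudin and Wang [24] use integer programming. We know of no earlier polynomial-time algorithm for the basic loss of MAP or NDCG whose ratio is polynomial in $d$ and $\log n$.

Second, lists of two documents amount to classification by halfspaces. There, sampling gives ratios of order $d$, or slightly less [18, 5]. Constant ratios are NP-hard, and $2^{\log^{1-\varepsilon}d}$ is hard under a quasi-polynomial assumption [2]. Weak agnostic learning is also hard [15]. The hinge loss is known to be essentially optimal among *convex* losses [4], and related limits hold for kernel methods [14]. Our Theorem 1 gives an exact threshold against all polynomial-time algorithms, for all measures and benchmarks. Theorem 5 raises the hardness to $d^{1-\varepsilon}$ under an average-case assumption, already for halfspaces.

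Third, convex relaxations are known to be optimal in other settings. Raghavendra [22] proves this for constraint satisfaction, assuming the Unique Games Conjecture. Bodirsky et al. [7] show that essential convexity governs which extensions of linear programming have tractable exact feasibility. Theorem 4 is a gap version of that phenomenon for ranking. Our main reduction uses the familiar device of averaging over random functions on a Label Cover alphabet (see [15, 17]), and assumes only P ≠ NP.

## 3. Learning to Rank

A training set has $m$ queries. Query $i$ has a rational feature matrix $X_i$, with one row per document and $d$ columns. It also has a label vector $y_i$ over a fixed finite set of grades. A model $w\in\mathbb R^d$ sorts the documents by the score vector $X_iw$. We write $n$ for the largest list length and $N$ for the bit length of the input.

Let $\pi(j)$ be the position of document $j$ in permutation $\pi$. The score vectors consistent with $\pi$ form the cone
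$$C_\pi=\{s: s_j\ge s_l\text{ whenever }\pi(j)<\pi(l)\}.$$
Its interior is the *chamber* of $\pi$.

A measure is a function $E(\pi,y)\in[0,1]$. Put $\Delta(\pi,y)=\max_{\pi'}E(\pi',y)-E(\pi,y)$, and call $\pi$ *perfect* if $\Delta(\pi,y)=0$. Ties are resolved against the model, so the basic loss is
$$R(w)=\sum_{i=1}^m\Lambda(X_iw,y_i),\qquad \Lambda(s,y)=\max_{\pi:\,s\in C_\pi}\Delta(\pi,y).$$
We write $R^*=\min_wR(w)$. For the usual measures, a worst consistent permutation is found by sorting with lower labels first among ties.

MAP uses binary labels. NDCG uses the whole list, fixed nonnegative increasing gains, and the discount $D(r)=1/\log_2(1+r)$. Queries without relevant documents have zero loss.

## 4. A Framework for Efficient Guarantees

### 4.1. Benchmarks

A *benchmark* assigns to each $y$ an upper semicontinuous function $\psi(\cdot,y)$ from score vectors to $[0,\infty)$. Its total value is $\Psi(u)=\sum_i\psi(X_iu,y_i)$. We require that for some label vector $y^\circ$ and some rational $s^\circ$,
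$$\Lambda(-s^\circ,y^\circ)>0\qquad\text{and}\qquad\lim_{z\to\infty}\psi(zs^\circ,y^\circ)=0.\tag{1}$$
For example, it suffices that the loss on one nontrivial two-document list tends to zero as its margin grows. Hinge, logistic, exponential, ramp and smoothed losses qualify, as does $\Lambda$ for the usual measures.

We call a ratio $\alpha\ge0$ *attainable* if, for every $\varepsilon>0$, some polynomial-time algorithm always returns a model $w$ with
$$R(w)\le\alpha\Psi(u)+\varepsilon\sum_{i=1}^m(1+\|X_iu\|)\qquad\text{for all }u\in\mathbb R^d.\tag{2}$$
The last term only allows for the rounding of real constants. The algorithm is unrestricted, and need not try to minimize $\Psi$.

### 4.2. Type Two Bounds

By a *type two bound* we mean a function
$$H(s,y)=\max_\pi\{\Delta(\pi,y)+\langle a_{\pi,y},s\rangle\},\tag{3}$$
where $\langle a_{\pi,y},s\rangle\ge0$ for all $s\in C_\pi$, and $a_{\pi,y}=0$ for perfect $\pi$. It is convex, and $H\ge\Lambda$.

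In [27], a permutation has score $\langle b_\pi,s\rangle$, where $b_\pi(j)=(n+1-2\pi(j))/(n(n-1))$ on a list of length $n$. With a fixed perfect permutation $\pi^*$, the two hinge bounds of that paper take, for imperfect $\pi$,
$$a_{\pi,y}=b_\pi-b_{\pi^*}\qquad\text{or}\qquad a_{\pi,y}=\Delta(\pi,y)(b_\pi-b_{\pi^*}).\tag{4}$$
Definition (3) keeps this form and leaves the margin terms free.

### 4.3. Relation between Benchmarks and Type Two Bounds

The convex envelope of $\psi$ is
$$\check\psi(s,y)=\inf\Big\{\sum_jp_j\psi(s_j,y):\ s=\sum_jp_js_j\Big\},$$
where the infimum is over finite convex combinations. Define
$$\rho=\inf\{\alpha\ge0:\ \Lambda(s,y)\le\alpha\check\psi(s,y)\text{ for all }s,y\},$$
with $\rho=\infty$ if there is no such $\alpha$.

**Theorem 1.** *Fix any measure and any benchmark on lists of bounded length.*

*(a) If $\rho<\infty$, some type two bound satisfies $H\le\rho\psi$, and the ratio $\rho$ is attainable.*

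*(b) For every $\alpha<\rho$ there is an $\varepsilon>0$ for which achieving (2) is NP-hard.*

*Hence, unless P = NP, a ratio $\alpha$ is attainable if and only if $\alpha\psi$ dominates a type two bound.*

The proof is in Appendix A. Three special cases show its scope.

- **Bounded benchmarks.** A bounded convex function on a Euclidean space is constant. Thus (1) gives $\check\psi(\cdot,y^\circ)=0$ and $\rho=\infty$. No constant ratio is attainable against a smoothed measure, a ramp loss, or a type one bound shifted to vanish on perfect rankings.
- **Convex benchmarks.** Here $\rho$ is the best constant in the pointwise inequality $\Lambda\le\alpha\psi$. No efficient algorithm improves on the ratio obtained by minimizing $\Psi$.
- **Classification.** Take two documents, the 0–1 loss, and $\psi=\varphi(s_1-s_2)$. Ratio one is attainable exactly when $\varphi(z)\ge[1-bz]_+$ for some $b>0$.

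## 5. Direct Optimization Algorithms

### 5.1. CutRank

On long lists, the maximum in (3) may be hard to compute. CutRank avoids computing it.

> **CutRank.** Run the ellipsoid method for feasibility in $\mathbb R^d$. At each query point $w$:
>
> 1. For each $i$, find a worst permutation $\pi_i$ consistent with $X_iw$. Record $R(w)$.
> 2. Compute $g(w)=\sum_iX_i^\top a_{\pi_i,y_i}$.
> 3. Add the constraint $\langle g(w),u\rangle\le-1$.
>
> When infeasibility is reported, return the query point with the smallest basic loss.

**Theorem 2.** *Suppose that $\Delta(\pi,y)$ and $a_{\pi,y}$ are rational, and that they and a worst consistent permutation can be computed in polynomial time. Then, with no restriction on list length, CutRank runs in polynomial time and returns $w$ such that*
$$R(w)\le\sum_iH(X_iu,y_i)\qquad\text{for all }u\in\mathbb R^d.$$

The proof is in Appendix B. It combines the inequality behind perceptron loss bounds [13, 9] with the use of the ellipsoid method on a system known to be infeasible [21].

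We have $e^x\ge1+x$ and $\log_2(1+e^x)\ge1+x/(2\ln2)$, and a sum of nonnegative terms dominates their maximum. So every convex type two bound listed in [27] dominates one of the choices in (4), after rescaling $u$. Two runs of CutRank therefore give a basic loss no larger than the infimum of any of them.

### 5.2. SampleRank

Theorem 1 rules out a constant ratio against $R^*$, but permits ratios that grow with $d$.

A *test* is a set of ordered pairs of documents from one query. A model *passes* the test if it scores the first document of each pair strictly above the second. For MAP and NDCG, each test compares one document with a random subset of the less relevant ones. Appendix C specifies the distribution of tests and a polynomially bounded number $M_0$.

To *fit* a collection of tests is to minimize $\|w\|^2$ subject to a score difference of at least one on every pair in them. This is a hard-margin Ranking SVM.

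> **SampleRank**, with integer parameter $c\ge1$.
>
> 1. Take as candidates $w=0$ and, if feasible, the fit to all pairs that can occur in a test.
> 2. For each power of two $M\le cM_0$, repeat $4^{c+1}$ times: draw $M$ independent tests and, if feasible, add their fit to the candidates.
> 3. Return the candidate with the smallest basic loss.

**Theorem 3.** *Suppose each query has at most $k$ documents above the lowest grade. Let $K=1+\ln k$ for MAP and $K=5\ln^2(k+2)$ for NDCG. SampleRank runs in time $4^c\,\mathrm{poly}(N,c)$, and with probability at least $3/4$ it returns $w$ with*
$$R(w)\le4K\,(1+2d/c)\,R^*.$$

The proof is in Appendix C. Taking $c=\lceil\log_2N\rceil$ gives polynomial time and the ratios stated in the abstract. The sampling principle comes from [18, 5, 12]. The new step is to represent the two measures by tests while losing only the factor $K$.

## 6. Approximability of the Measures

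Call a measure *nontrivial* if, for some label vector, some perfect permutation has an imperfect reversal.

### 6.1. Measures That Admit a Finite Ratio

**Theorem 4.** *Fix a nontrivial measure on lists of bounded length.*

*(a) Suppose that for every $y$ the perfect permutations are exactly the linear extensions of a partial order. Then $R^*$ can be approximated within $O(1+d/\log N)$ in randomized polynomial time.*

*(b) Otherwise, for some $\varepsilon>0$, it is NP-hard to distinguish $R^*=0$ from $R^*\ge\varepsilon m$.*

The proof is in Appendix D. For Precision@$k$ and NDCG@$k$, consider $k+1$ relevant documents and one irrelevant document. No pair has the same order in all perfect permutations, yet some permutations are imperfect. These measures therefore fall under (b). The example with $k=1$ covers reciprocal rank and Winner Takes All.

### 6.2. Dependence on the Number of Features

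We use the following conjecture [6, 11]. Here $G(\nu,p)$ is the random graph on $\nu$ vertices with edge probability $p$.

**Dense versus Random conjecture.** *Fix $0<\kappa'<\kappa<1$ and $0<\xi<1/2$, and let $r=\lfloor\nu^\xi\rfloor$. No randomized polynomial-time algorithm distinguishes, with probability $1-o(1)$, between $G(\nu,\nu^{\kappa-1})$ and the same graph with $G(r,r^{\kappa'-1})$ planted on $r$ random vertices.*

**Theorem 5.** *Assume this conjecture. For every nontrivial measure and every $\varepsilon\in(0,1)$, no randomized polynomial-time algorithm guarantees $R(w)\le d^{1-\varepsilon}R^*$, even on lists of a fixed length.*

The proof is in Appendix E. It goes through the smallest subgraph of given minimum degree [1]. See [8] for a related use of the conjecture. For MAP and NDCG two documents suffice, so the theorem also applies to minimizing the number of errors of a halfspace.

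### 6.3. Dependence on the Margin

The dependence on $d$ disappears if the competing model makes no very large errors. For binary labels, call $u$ *$B$-shallow* if no irrelevant document outscores a relevant document of the same query by $B$ or more. The loss of $u$ at margin one is $R_1(u)=\sum_i\Lambda(X_iu-y_i,y_i)$.

**Theorem 6.** *Let $2\le B<n$ be integers, and consider binary-labeled lists of length at most $n$. In time polynomial in $N$, one can find $w$ with $R(w)\le\alpha R_1(u)$ for all $B$-shallow $u$, where $\alpha=O(B\log n)$ for MAP and $\alpha=O(B\log^2n)$ for NDCG. For each fixed $B$ and $n$, improving either ratio by more than an absolute constant factor is NP-hard.*

The proof is in Appendix F.

### 6.4. Summary of Results

Table 1: Approximation ratios in polynomial time.

| Measure | Compared with | Achievable | Hard |
|---|---|---|---|
| Any, bounded length | Any benchmark | $\rho$ | Every $\alpha<\rho$ |
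| MAP | $R^*$ | $O(d+\log n)$ | $d^{1-\varepsilon}$ (conditional) |
| NDCG | $R^*$ | $O((d+\log n)\log n)$ | $d^{1-\varepsilon}$ (conditional) |
| MAP | $B$-shallow margin loss | $O(B\log n)$ | $\Omega(B\log n)$ |
| NDCG | $B$-shallow margin loss | $O(B\log^2n)$ | $\Omega(B\log^2n)$ |
| Reciprocal rank, P@$k$, NDCG@$k$ | $R^*$ | None | Every finite ratio |

## 7. Discussions

Theorem 1 has a simple explanation. A nonconvex benchmark can give low values to several score vectors whose average ranks badly. The reduction builds training sets in which producing those separate vectors requires solving an NP-hard problem. Without a solution, a model is forced close to their average. Only the convex envelope can therefore enter a guarantee.

The results concern worst-case training loss, with a linear model as output and $d$ as part of the input. Nonconvex methods may still do better on particular data, and our lower bounds do not cover learners that output nonlinear models. Theorem 3 is informative only when $R^*/m$ is small. Theorem 5 is the only result that rests on an average-case conjecture. We report no experiments.

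## 8. Conclusion and Future Work

With free margin terms, the type two bounds of [27] provide every constant-ratio guarantee that polynomial time allows against a benchmark. Against the basic loss itself, MAP and NDCG admit ratios nearly linear in the number of features, while the usual truncated measures admit no finite ratio.

Two questions remain. One is whether Theorem 5 follows from P ≠ NP alone. The other is what replaces the convex envelope when the learner may output a nonlinear model.

## A. Proof of Theorem 1

### A.1. Part (a)

Fix $y$ and let $f=\rho\check\psi(\cdot,y)$. This function is finite, convex and nonnegative, hence continuous. It satisfies $f\ge\Delta(\pi,y)$ on $C_\pi$.

For imperfect $\pi$, the open convex set $\{(s,z):z>f(s)\}$ is therefore disjoint from $C_\pi\times(-\infty,\Delta(\pi,y)]$. Separate the two sets by a hyperplane. The hyperplane is not vertical, since $f$ is finite everywhere. We obtain an affine function $\beta+\langle a,s\rangle$ that is at most $f$ everywhere and at least $\Delta(\pi,y)$ on $C_\pi$.

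Taking $s=0$ gives $\beta\ge\Delta(\pi,y)$. Since $C_\pi$ is a cone, $\langle a,s\rangle\ge0$ on it. Set $a_{\pi,y}=a$, and use zero for perfect permutations. Then $H\le f\le\rho\psi$.

There are finitely many vectors $a_{\pi,y}$. Each is a nonnegative combination of the vectors $e_j-e_l$ with $j$ immediately ahead of $l$ in $\pi$. Replace the coefficients by nonnegative rationals so that each vector moves by at most $\varepsilon$. This gives a type two bound $H'\le\rho\psi+\varepsilon\|s\|$.

Run CutRank for $H'$. Its analysis in Appendix B does not depend on this appendix. The values of $\Delta$ enter only through a fixed table of worst permutations and the final choice of candidate. Making that choice with precision $\varepsilon m$ gives (2).

### A.2. The Reduction

A Label Cover instance is a bipartite graph with a map $p_e:\Sigma\to\Sigma$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $p_e$ maps the label of $v$ to the label of $v'$. We use the following theorem [3, 23]. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

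**Lemma 1.** *Fix a label vector $y$, rational score vectors $s_1,\dots,s_t$ with mean $\bar s$, and $\lambda\in(0,1]$ such that $\Lambda(\cdot,y)\ge\lambda$ near $\bar s$. Fix $y^\circ$ and a rational $s^\circ$ with $\lambda^\circ=\Lambda(-s^\circ,y^\circ)>0$, and fix $\zeta\in(0,1)$.*

*There are constants $J,A$ such that, for every fixed integer $M\ge1$, the following problem is NP-hard. Given $m_1$ "probe" queries labeled $y$ and at most $Jm_1$ "guard" queries labeled $y^\circ$, distinguish these cases:*

- *Yes: some model gives each $s_j$ to $m_1/t$ probes, and gives every guard a score vector $zs^\circ$ with $M\le z\le AM$.*
- *No: $R^*\ge(1-\zeta)^2\lambda m_1$.*

**Proof.** Choose $r>0$ so that $\Lambda(\cdot,y)\ge\lambda$ within distance $r$ of $\bar s$. Let $C=\max_j\|s_j\|$. Choose a rational $\theta\in(0,1]$ with $3\theta C^2\le\zeta r^2$. Take Label Cover with $\delta=\zeta\theta^2/16$, and put $\tau=\theta/(3|\Sigma|)$ and $Q=t^{|\Sigma|}$.

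The model has a coordinate $w_0$, and a coordinate $\mu_{v,\sigma}$ for each vertex $v$ and label $\sigma$. We specify a query by giving its score vector as a linear function of the model. Each edge $e=(v,v')$ contributes the following queries.

*Probes.* For each of the $Q$ maps $\chi:\Sigma\to\{1,\dots,t\}$, include a query with score vector
$$\sum_{\sigma\in\Sigma}\mu_{v,\sigma}\,s_{\chi(\sigma)}.$$

*Guards.* Consider these linear forms, for $x\in\{v,v'\}$ and $\sigma\in\Sigma$:
$$w_0,\qquad \mu_{x,\sigma}+\tau w_0,\qquad \tau w_0\pm\Big(\sum_{\sigma'}\mu_{x,\sigma'}-w_0\Big),\qquad \mu_{v',p_e(\sigma)}-\mu_{v,\sigma}+\tau w_0.$$
For each form $\ell$, include $\lceil Q/\lambda^\circ\rceil$ copies of a query with score vector $(M/\tau)\,\ell(w)\,s^\circ$.

The number of guards per probe is a constant $J$ that does not depend on $M$.

*Satisfiable instances.* Set $w_0=1$, and let $\mu_v$ be the indicator of the label of $v$ in a satisfying labeling. A probe then has score vector $s_{\chi(\sigma)}$, where $\sigma$ is that label. So each $s_j$ occurs equally often. Every guard form has a value in $[\tau,2]$, and the Yes case holds with $A=2/\tau$.

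*Instances of value at most $\delta$.* Fix any model. Call an edge *clean* if all its guard forms are positive. Since $\Lambda(zs^\circ,y^\circ)\ge\lambda^\circ$ for $z\le0$, an edge that is not clean contributes loss at least $Q$. If $w_0\le0$, no edge is clean and we are done. Otherwise rescale the model so that $w_0=1$.

At each endpoint $x$ of a clean edge,
$$\|\mu_x\|_1\le1+\tau+2|\Sigma|\tau\le2.$$
Hence the list $L_x=\{\sigma:\mu_{x,\sigma}\ge\theta/2\}$ has at most $4/\theta$ elements.

Call a clean edge $(v,v')$ *concentrated* if $\mu_{v,\sigma}\ge\theta$ for some $\sigma$. In that case $\sigma\in L_v$ and $p_e(\sigma)\in L_{v'}$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. This satisfies each concentrated edge with probability at least $\theta^2/16$. So at most a $16\delta/\theta^2=\zeta$ fraction of the edges are concentrated.

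On any other clean edge, $\|\mu_v\|_\infty\le\theta$, and thus $\|\mu_v\|_2^2\le2\theta$. For uniform $\chi$, the vectors $s_{\chi(\sigma)}$ are independent with mean $\bar s$. Therefore
$$\mathbb E_\chi\Big\|\sum_\sigma\mu_{v,\sigma}s_{\chi(\sigma)}-\bar s\Big\|^2\le\tau^2C^2+2\theta C^2\le\zeta r^2.$$
By Markov's inequality, at least $(1-\zeta)Q$ probes of this edge have loss at least $\lambda$.

Thus every edge that is not concentrated contributes at least $(1-\zeta)\lambda Q$. Summing over edges gives the No case. ∎

### A.3. Part (b)

Since $\alpha<\rho$, there are $y$, $\pi$ and $s\in C_\pi$ with $\lambda:=\Delta(\pi,y)>\alpha\check\psi(s,y)$. By continuity of $\check\psi$, we may take $s$ in the chamber of $\pi$. Write $s=\sum_jp_js_j$ with $\alpha\sum_jp_j\psi(s_j,y)<\lambda$.

By upper semicontinuity, we can make the points and weights rational while preserving this inequality and keeping their mean in the chamber. After repeating points, we may assume that the weights are uniform. Let $\bar\psi$ be the mean of the values $\psi(s_j,y)$, and choose $\zeta\in(0,1)$ with
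$$\alpha(\bar\psi+\zeta)<(1-\zeta)^2\lambda.$$

Apply Lemma 1. By (1), we can choose $M$ so that $J\sup_{z\ge M}\psi(zs^\circ,y^\circ)\le\zeta$.

In the Yes case, the promised model $u$ has $\Psi(u)\le(\bar\psi+\zeta)m_1$ and $\sum_i(1+\|X_iu\|)=O(m_1)$. For a small enough constant $\varepsilon$, a model satisfying (2) then has loss below $(1-\zeta)^2\lambda m_1$ by $\Omega(m_1)$. No such model exists in the No case. This proves (b).

Finally, if a type two bound satisfies $H\le\alpha\psi$, convexity gives $\Lambda\le H\le\alpha\check\psi$, so $\alpha\ge\rho$. Together with (a) and (b), this proves the last assertion. ∎

## B. Proof of Theorem 2

At a query point $w$ we have $X_iw\in C_{\pi_i}$, so $\langle g(w),w\rangle\ge0$. The added constraint is therefore violated by $w$. It follows that the finite system
$$\langle g(w),u\rangle\le-1\qquad\text{for all }w$$
is infeasible, and that CutRank supplies a separation oracle for it. The constraints have bit length polynomial in $N$, independently of $w$.

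The ellipsoid method decides whether a rational polyhedron is empty in polynomial time, given a separation oracle and a bound on the bit length of its constraints [16, Chapter 6]. Let $w_1,\dots,w_T$ be the query points. The same oracle answers are valid for the subsystem consisting of the $T$ returned constraints. That subsystem is therefore infeasible too.

Fix $u$. If $\langle g(w_j),u\rangle<0$ for all $j$, a multiple of $u$ would satisfy the subsystem. So $\langle g(w_j),u\rangle\ge0$ for some $j$. Using the permutations of $w_j$ in (3) gives
$$\sum_iH(X_iu,y_i)\ge R(w_j)+\langle g(w_j),u\rangle\ge R(w_j).$$
The returned model has loss at most $R(w_j)$. ∎

## C. Proof of Theorem 3

### C.1. Decomposing the Measures

**Lemma 2.** *Consider binary labels with $k\ge1$ relevant documents. For a permutation $\pi$, let $x_j$ be the number of irrelevant documents ahead of relevant document $j$. Define*
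$$h(x)=\frac{x}{k(k+x)}\ \text{ for MAP},\qquad h(x)=D(k)-D(k+x)\ \text{ for unnormalized DCG}.$$
*Then $h$ is nondecreasing and concave with $h(0)=0$, and $G=\sum_jh(x_j)$ satisfies $G\le\Delta\le KG$.*

**Proof.** The properties of $h$ are immediate, since $D$ is decreasing and convex. Number the relevant documents from the top, so that $x_1\le\dots\le x_k$. Then $\Delta=\sum_rh_r(x_r)$, where $h_r(x)=x/(k(r+x))$ for MAP and $h_r(x)=D(r)-D(r+x)$ for DCG.

We claim that $h\le h_r\le c_rh$ for a nonincreasing sequence $c_r$ with mean at most $K$. For MAP, take $c_r=k/r$.

For DCG, put $\delta(r)=D(r)-D(r+1)$, so that $h_r(x)=\sum_{i=0}^{x-1}\delta(r+i)$. The function
$$-D'(z)=\frac{\ln2}{(1+z)\ln^2(1+z)}$$
is decreasing and log-convex. Hence so is $\delta(r)=\int_0^1-D'(r+z)\,dz$. For $r\le k$ this gives
$$1\le\frac{\delta(r+i)}{\delta(k+i)}\le\frac{\delta(r)}{\delta(k)}.$$
Take $c_r=\delta(r)/\delta(k)$. Its mean is at most $1/(k\delta(k))\le5\ln^2(k+2)$. This proves the claim.

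Since $c_r$ is nonincreasing and $h(x_r)$ is nondecreasing, Chebyshev's sum inequality gives $\sum_rc_rh(x_r)\le KG$. ∎

For graded NDCG, the loss is a sum of binary DCG losses, one for each threshold between consecutive grades. Each is weighted by the gain increment divided by the ideal DCG. Apply Lemma 2 to each threshold that has a document above it, and absorb the weight into $h$. Summing over queries gives a function $G(w)$ with
$$G(w)\le R(w)\le KG(w).$$
Each term of $G$ has the form $h(x_j)$, where $x_j$ counts the documents below the threshold that score at least as high as $j$.

### C.2. The Tests

For one such term, put $h'_t=h(t)-h(t-1)$ for $1\le t\le n$, and $h'_{n+1}=0$. Let $\beta_t=t(h'_t-h'_{t+1})\ge0$. Then
$$h(x)=\sum_{t=1}^n\beta_t\min(1,x/t)\qquad\text{for integers }0\le x\le n.$$

Assign weight $\beta_t$ to the random test that compares $j$ with each document below the threshold independently with probability $1/t$. A model fails this test with probability $1-(1-1/t)^{x_j}$. This lies between $(1-1/e)\min(1,x_j/t)$ and $\min(1,x_j/t)$.

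Let $W$ be the total weight. Each term has weight $h(n)$, and these sum to at most one per query, so $W\le m$. Draw tests in proportion to their weights, and let $\eta(w)$ be the probability that $w$ fails. Then
$$W\eta(w)\le R(w)\le\frac e{e-1}\,KW\eta(w).\tag{5}$$

A nonzero loss of MAP or NDCG is at least some $\gamma=1/\mathrm{poly}(n)$, as one sees by swapping an adjacent misordered pair. Thus a nonzero $\eta(w)$ is at least $1/M_0$, where $M_0=\lceil2mK/\gamma\rceil$.

### C.3. Sampling

Let $u$ minimize $R$, and write $\eta=\eta(u)$. We show that, with probability at least $3/4$, some candidate satisfies
$$\eta(w)\le(2+4d/c)\,\eta.\tag{6}$$

If $\eta=0$, the fit in Step 1 works. If $\eta>1/2$, every candidate works. Otherwise, Step 2 tries a value $M$ with $c/(2\eta)<M\le c/\eta$. With probability $(1-\eta)^M\ge4^{-c}$, the model $u$ passes all $M$ tests.

Condition on this event. The tests are then independent draws from the distribution restricted to tests that $u$ passes. Any collection of such tests can be fitted, because a large multiple of $u$ is feasible.

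Draw one more test from the restricted distribution, and fit all $M+1$. By the optimality conditions and Carathéodory's theorem for cones, the solution is a nonnegative combination of at most $d$ tight constraint vectors. Choose at most $d$ tests that contain them. Removing any other test leaves the unique solution unchanged, so the removed test is still passed.

By symmetry, the fit to the first $M$ tests fails the last one with probability at most $d/(M+1)$. By Markov's inequality, with conditional probability at least $1/2$ this fit satisfies
$$\eta(w)\le\eta+\frac{2d}{M+1}\le(1+4d/c)\,\eta.$$
All $4^{c+1}$ repetitions therefore fail with probability at most $e^{-2}<1/4$. This proves (6).

Combining (5) and (6) gives the theorem. The slack between $e/(e-1)$ and $2$ absorbs rational approximation of the test weights and of the NDCG values. Each fit is a convex quadratic program of polynomial size. ∎

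## D. Proof of Theorem 4

(a) Let a test consist of all pairs in the partial order of a uniformly random query. A model passes it exactly when its loss on that query is zero. Hence $\gamma m\eta(w)\le R(w)\le m\eta(w)$, where the constant $\gamma$ is the smallest positive value of $\Delta$. Appendix C.3 applies with $M_0=m$ and $c=\lceil\log_2N\rceil$, and (6) gives the claim.

(b) Fix a label vector $y$ for which the condition in (a) fails. Let $U$ be the union of its perfect chambers. We claim that the convex hull of $U$ meets an imperfect chamber.

Suppose it does not. The hull is open, and its points without ties lie in $U$. So its closure equals $\overline U$. Thus $\overline U$ is a full-dimensional convex polyhedral cone whose facets lie in hyperplanes $s_j=s_l$. It is therefore defined by inequalities $s_j\ge s_l$. Its chambers are then the linear extensions of a partial order, a contradiction.

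By openness, there are rational $s_1,\dots,s_t\in U$ whose mean lies in an imperfect chamber. Since the measure is nontrivial, there are $y^\circ$ and a rational $s^\circ$ with $\Lambda(s^\circ,y^\circ)=0<\Lambda(-s^\circ,y^\circ)$. Apply Lemma 1 with $\zeta=1/2$ and $M=1$. The Yes case has $R^*=0$, and the No case has $R^*=\Omega(m)$. ∎

## E. Proof of Theorem 5

Take $\kappa=\xi=\varepsilon/7$ and $\kappa'=\kappa/2$. Given a graph on $\nu$ vertices with $L$ edges, introduce a variable $x_e$ for each edge. The *hard* inequalities are
$$x_e\ge0,\qquad\sum_ex_e\ge1,\qquad\sum_{e'\ni v}x_{e'}-4x_e\ge0\quad\text{for each edge }e\text{ and each }v\in e.$$
The *soft* inequalities are $-x_e\ge0$.

The support of any solution of the hard inequalities is a nonempty subgraph of minimum degree at least four. To see this, apply the last inequality to the heaviest edge at each vertex. Conversely, the indicator vector of any such subgraph is a solution.

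*Making the inequalities strict.* Write the inequalities as $\langle a_j,x\rangle\ge b_j$, and put $\tau=(4(L+1))^{-(L+2)}$. We claim that if some $x$ satisfies $\langle a_j,x\rangle>b_j-\tau$ throughout a subsystem, then that subsystem has an exact solution.

Otherwise, Farkas' lemma gives multipliers $z\ge0$ on the subsystem with $\sum_jz_ja_j=0$ and $\sum_jz_jb_j=1$. A basic solution has at most $L+1$ nonzero entries. By Cramer's rule each is at most $(4(L+1))^{L+1}$, so $\sum_jz_j\le1/\tau$. Combining the strict inequalities gives $0>1-\tau\sum_jz_j\ge0$, a contradiction.

*The training set.* Take $s^\circ,y^\circ$ as in Appendix D, and let $\lambda^\circ=\Lambda(-s^\circ,y^\circ)$. The model is $(x_0,x)$, so $d=L+1$. For each inequality, create a query labeled $y^\circ$ with score vector
$$\big(\langle a_j,x\rangle-(b_j-\tau)x_0\big)\,s^\circ.$$
Use $\nu$ copies for a hard inequality and one copy for a soft inequality. Add $\nu$ copies of a query with score vector $x_0s^\circ$.

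The training set has polynomial bit length. Under both graph distributions, $d\le\nu^{1+\kappa}$ with probability $1-o(1)$.

*Planted case.* With probability $1-o(1)$, the planted graph has at least $4r$ edges. Repeatedly deleting vertices of degree at most three leaves a nonempty subgraph of minimum degree at least four. Its indicator vector, with $x_0=1$, shows that $R^*\le r^2\le\nu^{2\kappa}$.

*Random case.* Let $p=\nu^{\kappa-1}$. For $q\le\nu^{1-3\kappa}$, the probability that some $q$ vertices span at least $2q$ edges is at most
$$\Big(\frac{e\nu}{q}\Big)^q\Big(\frac{eqp}{4}\Big)^{2q}\le\Big(\frac{e^3}{16}\,\nu^{-\kappa}\Big)^q.$$
The sum over $q\ge1$ is $o(1)$. So with probability $1-o(1)$, every nonempty subgraph of minimum degree at least four has more than $\nu^{1-3\kappa}$ edges.

Suppose that a model has loss below $\lambda^\circ\nu^{1-3\kappa}$. Then $x_0>0$, and we may rescale so that $x_0=1$. The model satisfies the strict versions of all hard inequalities, and violates the strict versions of fewer than $\nu^{1-3\kappa}$ soft ones. By the claim, the satisfied subsystem has an exact solution. Its support is a subgraph of the kind just excluded. Hence $R^*\ge\lambda^\circ\nu^{1-3\kappa}$.

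In the planted case, a $d^{1-\varepsilon}$-approximation has loss at most
$$\nu^{(1+\kappa)(1-\varepsilon)+2\kappa}\le\nu^{1-4\kappa}.$$
For large $\nu$ this distinguishes the two cases. A randomized algorithm can be repeated to make its failure probability $o(1)$. This contradicts the conjecture. ∎

## F. Proof of Theorem 6

*Upper bound.* For imperfect $\pi$, take $x_j$, $h$ and $G$ from Lemma 2. Let $I_j$ be the set of irrelevant documents ahead of relevant document $j$. Define
$$a_{\pi,y}=\sum_{j:\,x_j>0}\omega_j\sum_{l\in I_j}(e_l-e_j),\qquad\omega_j=\frac{\Delta(\pi,y)}{G}\cdot\frac{h(x_j)}{x_j}.$$
These vectors define a type two bound, and $\sum_j\omega_jx_j=\Delta(\pi,y)$.

Let $s$ be a score vector of a $B$-shallow model. Let $x'_j$ count the irrelevant documents $l$ with $s_l\ge s_j-1$. Then
$$\begin{aligned}\Delta(\pi,y)+\langle a_{\pi,y},s\rangle&=\sum_{j:\,x_j>0}\omega_j\sum_{l\in I_j}(1+s_l-s_j)\\&\le K(1+B)\sum_{j:\,x_j>0}\frac{h(x_j)}{x_j}\min(x_j,x'_j)\\&\le K(1+B)\sum_jh(x'_j)\\&\le K(1+B)\,\Lambda(s-y,y).\end{aligned}$$
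The second inequality uses concavity and monotonicity of $h$. The last applies Lemma 2 to a worst permutation consistent with $s-y$.

Theorem 2 now gives the upper bound. For NDCG, round each $\omega_j$ upward to a rational within a factor of two, and compare the candidates' losses within a factor of two. This changes only the constant.

*Lower bound.* Let $k$ be the largest multiple of $B$ below $n$, so that $k\ge n/2$. Take one irrelevant document and $k$ relevant documents, divided into $B$ equal groups. For $1\le i\le B$, let $s_i$ give

- score $0$ to the irrelevant document;
- score $-(B-\tfrac12)$ to group $i$;
- score $1+\tfrac1{4B}$ to the other relevant documents.

These scores meet the $B$-shallow condition. Under $s_i-y$, the irrelevant document precedes exactly $k/B$ relevant documents. The MAP loss is then at most $2/(Bk)$. The unnormalized DCG loss is at most $(k/B)\,\delta(k/2)=O(1/(B\log^2k))$.

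In the mean vector $\bar s$, every relevant score is negative. So the irrelevant document comes first throughout a neighborhood of $\bar s$. The MAP loss there is
$$\frac1k\sum_{r=1}^k\frac1{r+1}=\Omega\Big(\frac{\log k}k\Big),$$
and the DCG loss is $D(1)-D(k+1)=\Omega(1)$. The ratios of the two losses are $\Omega(B\log n)$ for MAP and $\Omega(B\log^2n)$ for NDCG, since the normalization cancels.

Apply Lemma 1 with $y^\circ=s^\circ=(1,0)$, $M=2$ and $\zeta=1/2$. In the Yes case, the promised model is $B$-shallow and its guards have zero loss at margin one. In the No case, $R^*$ is at least $m_1/4$ times the loss at $\bar s$. Any ratio below one quarter of those just computed would distinguish the two cases. ∎
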